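# The Least Risk of the Pitman Estimator of Many Ordered Normal Means When the Variances are Unequal but Comparable

Claude

*Autonomous unpublished manuscript*

## Summary

Let $X_1,\ldots,X_k$ be independent normal variables with means $\theta_1\le\cdots\le\theta_k$ and known variances. Kumar and Sharma [12] found that the greatest risk of the Pitman estimator, under scale invariant squared error, is $k$. We ask what its least risk is, and where it occurs. Suppose that $k\to\infty$, that the ratios of the variances stay bounded, and that averages of the precisions over windows of length $o(k^{2/3})$ follow a continuous profile. Then the least risk is asymptotic to $Ck^{1/3}$, where $C$ is the value of an explicit convex variational problem, and all asymptotically most favourable configurations have the same limiting shape. When the profile is constant, as it is for equal variances, $C=\frac34(4\pi^2)^{1/3}$ and the shape is the cosine-squared distribution.

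*Key Words:* Ordered means, Pitman estimator, Most favourable configuration, Fisher information.

## Introduction

Blumenthal and Cohen [3] studied the Pitman estimator of two ordered translation parameters, which is the generalized Bayes estimator for the uniform prior on the ordered set. Kumar and Sharma proved that it is minimax for $k$ ordered normal means, first with a common variance [11] and then with unequal variances [12]. The risk identity in [12] shows that the risk is at most $k$, with equality when the means coincide. Hartigan [9] extended the bound to arbitrary convex sets, and Marchand and Strawderman [13] deduced minimaxity on polyhedral cones. Kubokawa and Strawderman [10] determined the quadratic losses under which minimaxity holds on an orthant. Neykov [14] showed that on an ellipsoid the uniform prior can be far from minimax. All these results concern the greatest risk. For the restricted maximum likelihood estimator, the dependence of the risk on the means is well understood [7, 17]. We have found no published counterpart for the Pitman estimator when $k$ is large.

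In this paper we determine the best case of the Pitman estimator, under condition (A) below. With unit variances the answer is as follows. If the means are spread regularly, on the scale $k^{1/3}$, according to a density $g$ on a bounded interval, the risk is asymptotic to
$$k^{1/3}\left\{\text{Fisher information of }g+\tfrac14\,\text{length of the interval}\right\}$$
(Theorem 2.1 and Example 1). No other configuration, however irregular, improves asymptotically on the minimum of this expression (Theorem 2.2). The optimal $g$ is the cosine-squared density, known from Bickel [2] as the asymptotically *least* favourable prior for a bounded normal mean. Theorems 2.1 and 2.2 give the corresponding results for unequal variances.

The main step is a two-sided approximation of the posterior covariance, valid for every sample (Lemma 2.3). Its proof borrows Efron's monotonicity argument [8] and the Rademacher–Menshov dyadic decomposition. Lemma 2.5 is a discrete form of Weyl's eigenvalue asymptotics.

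## 2. Results

Let $X_i\sim N(\theta_i,\sigma_i^2)$ be independent, with $\theta\in\Omega=\{t:t_1\le\cdots\le t_k\}$. Put $\nu_i=\sigma_i^{-2}$ and $\langle u,v\rangle=\sum\nu_iu_iv_i$. The Pitman estimator is $\delta(x)=E_xT$, where under $E_x$ the vector $T$ has density proportional to $\exp\{-\frac12\langle t-x,t-x\rangle\}$ on $\Omega$. Its risk is
$$R(\theta)=E\sum_{i=1}^k\frac{(\delta_i(X)-\theta_i)^2}{\sigma_i^2}=B+V,$$
where $B=\langle E\delta-\theta,E\delta-\theta\rangle$ is the squared bias and $V$ is the total variance in the same norm.

The risk does not depend on the unit of measurement, so we choose the unit to make $\sum\nu_i=k$. Put
$$s_j=(\nu_1+\cdots+\nu_j)/k,\qquad s_0=0,\qquad a_j=ks_j(1-s_j).$$
The variances may depend on $k$, subject to the following condition.

**(A)** There is a constant $\Lambda$ with $\Lambda^{-1}\le\nu_i\le\Lambda$. There are also positive integers $\ell=o(k^{2/3})$ and a positive continuous function $\rho$ on $[0,1]$ such that
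$$\max_{0\le j\le k-\ell}\left|\frac{\nu_{j+1}+\cdots+\nu_{j+\ell}}{\ell}-\frac1{\rho(s_j)}\right|\to0 .$$

We assume (A) throughout. It implies that $\rho$ is the limiting density of the points $s_j$, and that $a_j$ is within constant factors of $\min(j,k-j)$. The letter $K$ denotes positive constants that do not depend on $k$, $x$ or $\theta$.

Let $\mathcal H$ be the set of nonnegative absolutely continuous functions $f$ on $[0,1]$ with $f(0)=f(1)=0$ and $f'\in L^2$. Define
$$\mathcal E(f)=\int_0^1\left\{f'(s)^2+\frac{\sqrt{\rho(s)}}{4f(s)}\right\}ds .\tag{2.1}$$
The function $\psi(s)=\{s(1-s)\}^{2/3}$ belongs to $\mathcal H$ and satisfies $|\psi''|\le\psi^{-2}$.

We use the following standard facts.

* Marginals and linear images of log-concave densities are log-concave [15].
* A nonnegative log-concave variable has standard deviation at most its mean [1].
* A centred log-concave variable satisfies $\|Z\|_4\le K\|Z\|_2$ [4].
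* Conditioning a normal vector on a convex set does not increase the variance of any linear function [6].
* A smooth 1-Lipschitz function $h$ of a standard normal vector satisfies $\operatorname{Var}h\le E|\nabla h|^2$ and $P(|h-Eh|>t)\le2e^{-t^2/2}$ [5].

For $1\le j<k$ write $\Delta v_j=v_{j+1}-v_j$, and define
$$\mu_j=\Delta\theta_j,\quad G_j=\Delta T_j,\quad d_j=E_xG_j,\quad p_j=\sum_{i>j}\nu_i(\delta_i-x_i).$$
As in [12], $p_j$ is the logarithmic derivative of $P\{N(x,\operatorname{diag}\sigma_i^2)\in\Omega\}$ under a common increase of $x_{j+1},\ldots,x_k$. Hence $p_j>0$.

Let $J=J(x)$ be the Jacobian of $\delta$. It is self-adjoint for $\langle\cdot,\cdot\rangle$, with $\langle v,Jv\rangle=\operatorname{Var}_x\langle v,T\rangle$ and $0<J\le I$.

Let $W$ be an affine vector field with $\Delta W_j(t)=0$ whenever $\Delta t_j=0$. Then $W$ is tangent to the boundary of $\Omega$, and the divergence theorem gives, for polynomials $F$,
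$$E_x\,\partial_WF=E_x(FS),\qquad S=\langle W(T),T-x\rangle-\operatorname{div}W .\tag{2.2}$$
Taking $W=\mathbf 1=(1,\ldots,1)$ yields $\langle\mathbf 1,\delta-x\rangle=0$ and $\operatorname{Cov}_x(T_1,\langle\mathbf 1,T\rangle)=1$. In particular, with $p_0=p_k=0$,
$$\delta_i-x_i=(p_{i-1}-p_i)/\nu_i .\tag{2.3}$$

**Lemma 2.1:** For $i>j$ we have $\operatorname{Cov}_x(G_j,T_i)\ge0$. For all real $h_j$,
$$\operatorname{Var}_x\sum h_jG_j\le2\sum h_j^2d_j^2 .$$

*Proof.* Under $E_x$ the sequence $T_1,\ldots,T_k$ is a Markov chain. Given $T_{j+1}=y$, the density of $T_j$ is proportional to $\phi_j(t)1\{t\le y\}$, where $\phi_j$ is log-concave and does not depend on $y$. Thus $T_j$ increases stochastically with $y$. So does $G_j$, because its density, proportional to $\phi_j(y-u)$ on $u\ge0$, has monotone likelihood ratio.

Composing these kernels shows that $E_x(G_j\mid T_i=y)$ is nondecreasing in $y$ for $j<i$. By reflection it is nonincreasing for $j\ge i$. Therefore $\operatorname{Cov}_x(G_j,T_i)$ is nonnegative for $i>j$ and nonpositive for $i\le j$.

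For $j<l$, the gaps $G_j$ and $G_l$ are conditionally independent given $T_l$, so $\operatorname{Cov}_x(G_j,G_l)\le0$. On the other hand,
$$\sum_l\operatorname{Cov}_x(G_j,G_l)=\operatorname{Cov}_x(G_j,T_k-T_1)\ge0 .$$
Hence $\sum_l|\operatorname{Cov}_x(G_j,G_l)|\le2\operatorname{Var}_xG_j\le2d_j^2$, which gives the variance bound. ∎

**Lemma 2.2:** Put $c_j=1-p_jd_j$. Then $0\le c_j\le1$, $\sum c_j=\operatorname{tr}J-1$, and
$$p_j\le1/d_j\le p_j+\sqrt{2a_j}.\tag{2.4}$$

*Proof.* Let $e$ be either of the vectors $(1\{i>j\})_i$ and $(-1\{i\le j\})_i$. In both cases $\langle e,\delta-x\rangle=p_j$. With $W(t)=(\Delta t_j)e$ and $F=1$, relation (2.2) reads $E_x\{G_j\langle e,T-x\rangle\}=1$. Hence
$$c_j=\operatorname{Cov}_x(G_j,\langle e,T\rangle).$$
This is nonnegative by Lemma 2.1. It is at most $d_j\langle e,e\rangle^{1/2}$, and one of the two choices has $\langle e,e\rangle\le2a_j$. This proves (2.4). Summing over $j$ with the first choice gives
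$$\sum_jc_j=\sum_i\nu_i\operatorname{Cov}_x(T_i-T_1,T_i)=\operatorname{tr}J-1.\qquad∎$$

For $\lambda=(\lambda_1,\ldots,\lambda_{k-1})$, define a norm and a self-adjoint operator $H_\lambda$ by
$$\|v\|_\lambda^2=\langle v,H_\lambda^{-1}v\rangle=\langle v,v\rangle+\sum\lambda_j^2(\Delta v_j)^2 .$$

**Lemma 2.3:** For all $x,v\in\mathbb R^k$,
$$\left|\langle v,J^{-1}v\rangle^{1/2}-\|v\|_p\right|\le K(\log k)^{3/2}\Big\{\sum a_j(\Delta v_j)^2\Big\}^{1/2}.\tag{2.5}$$

*Proof.* Let $e^{(j)}=(-1\{i\le j\})_i$ for $j\le k/2$, and $e^{(j)}=(1\{i>j\})_i$ otherwise. Put
$$\alpha_j=\frac{\Delta v_j}{d_j}(G_j-d_j),\qquad W(T)=v+\sum\alpha_je^{(j)} .$$
Then $\Delta W_j=G_j\Delta v_j/d_j$, so (2.2) applies, and $E_xW=v$. Up to an additive constant,
$$S=\langle v,T-\delta\rangle+\sum p_j\alpha_j+Y,\qquad Y=\sum\alpha_j\langle e^{(j)},T-\delta\rangle .$$
Take $F=\langle J^{-1}v,T-\delta\rangle$. Then $\operatorname{Cov}_x(F,T)=v$ and $\operatorname{Var}_xF=\langle v,J^{-1}v\rangle$. Relation (2.2) becomes
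$$\langle v,J^{-1}v\rangle=\|v\|_\lambda^2+E_x(FY),\qquad\lambda_j=\sqrt{p_j/d_j}.$$
By the Cauchy–Schwarz inequality,
$$\left|\langle v,J^{-1}v\rangle^{1/2}-\|v\|_\lambda\right|\le\|Y\|_2 .$$
By (2.4), $|\lambda_j-p_j|\le\sqrt{2a_j}$. It therefore remains to bound $\|Y\|_2$.

Consider the terms with $j\le k/2$; the others are treated by reflection. For $r\ge0$ and odd $b\ge1$ let
$$I_{rb}=((b-1)2^r,\,b2^r],\qquad I'_{rb}=[b2^r,(b+1)2^r)\cap[1,k/2].$$
By the binary expansion of $j$, the set $\{1,\ldots,j\}$ is the disjoint union of those $I_{rb}$ for which $j\in I'_{rb}$. The terms in question thus add up to
$$-\sum_{r,b}\Big(\sum_{j\in I'_{rb}}\alpha_j\Big)\Big(\sum_{i\in I_{rb}}\nu_i(T_i-\delta_i)\Big).$$
Each factor is a centred linear function of $T$. The first has variance at most $2\sum_{I'_{rb}}(\Delta v_j)^2$ by Lemma 2.1, and the second at most $\Lambda2^r$. Comparing fourth and second moments, and using $j\ge b2^r$ on $I'_{rb}$, we bound the $L^2$ norm of the product by
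$$Kb^{-1/2}\Big\{\sum_{j\in I'_{rb}}j(\Delta v_j)^2\Big\}^{1/2}.$$
For fixed $r$ the sets $I'_{rb}$ are disjoint, and $\sum1/b\le K\log k$. There are $O(\log k)$ values of $r$, and $j\le Ka_j$ for $j\le k/2$. This proves (2.5). ∎

We now average over $X$. Write $\bar p_j=Ep_j(X)$ and $\bar d_j=Ed_j(X)$. For sequences with $q_0=q_k=0$ put
$$(\Gamma q)_j=\frac{q_j-q_{j-1}}{\nu_j}-\frac{q_{j+1}-q_j}{\nu_{j+1}} .$$
Let $f_k\in\mathcal H$ interpolate the values $f_k(s_j)=k^{-2/3}\bar p_j$ linearly. By (2.3),
$$\bar d-\mu=\Gamma\bar p,\qquad B=\sum\bar p_j(\Gamma\bar p)_j=k^{1/3}\int_0^1f_k'^2 .\tag{2.6}$$
Moreover $\langle\delta-x,\delta\rangle=\sum p_jd_j=k-\operatorname{tr}J$, and Stein's identity gives $E\langle X-\theta,\delta-\theta\rangle=E\operatorname{tr}J$. These yield the identity (2.17) of [12], namely
$$R(\theta)=k-\sum\mu_j\bar p_j.\tag{2.7}$$

**Lemma 2.4:** Put $\gamma_j=1-\bar p_j\bar d_j$. The following hold uniformly in $\theta\in\Omega$.

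(i) $\operatorname{tr}\{(EJ)^2\}\le V\le E\operatorname{tr}J^2$.

(ii) The event $\mathcal U=\{|p_j-\bar p_j|\le\sqrt{2a_j}\log k\text{ for all }j\}$ has probability $1-O(k^{-10})$.

(iii) $|\gamma_j|\le1+K\sqrt{a_j}$, and $\sum|\gamma_j|\le4E\operatorname{tr}J$.

(iv) $\gamma_j=O(1/\log k)$, uniformly over those $j$ with $\bar p_j\ge\sqrt{a_j}(\log k)^2$.

*Proof.* The vector $X-\theta$ is standard normal for $\langle\cdot,\cdot\rangle$. The first inequality in (i) is Bessel's inequality for the coordinates of this vector, combined with Stein's identity. The second is the Gaussian Poincaré inequality.

Both $J$ and $I-J$ are contractions. So $p_j$ has Lipschitz constant at most $\sqrt{2a_j}$, and $d_j$ has Lipschitz constant at most $K$. This proves (ii). It also proves the first part of (iii), because $\gamma_j=Ec_j+\operatorname{Cov}(p_j,d_j)$.

Next,
$$\bar p_j\bar d_j\ge\big(E\sqrt{1-c_j}\big)^2\ge1-2Ec_j,$$
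so $\gamma_j\le2Ec_j$. By (2.6) and (2.7), $\sum\bar p_j\bar d_j=k-R+B=k-V$, so $\sum\gamma_j=V-1\ge-1$. Therefore
$$\sum|\gamma_j|=2\sum\gamma_j^+-\sum\gamma_j\le4\sum Ec_j+1\le4E\operatorname{tr}J .$$

For $j$ as in (iv), relation (2.4) gives $\bar p_jd_j=1+O(1/\log k)$ on $\mathcal U$. On the complement,
$$E(d_j;\mathcal U^c)\le\bar d_jP(\mathcal U^c)+KP(\mathcal U^c)^{1/2}.$$
Since $\bar p_j\le\sqrt{kB}\le k$, part (iv) follows from (ii). ∎

**Lemma 2.5:** Suppose that $\lambda_j\ge\varepsilon a_j^{2/3}$ for all $j$, where $\varepsilon>0$ is fixed. Then $\operatorname{tr}H_\lambda=O(k^{1/3})$. If also $\max_j|k^{-2/3}\lambda_j-h(s_j)|\to0$ for a continuous function $h$ on $[0,1]$, then
$$k^{-1/3}\operatorname{tr}H_\lambda^2\to\int_0^1\frac{\sqrt\rho}{4h}.$$

*Proof.* For $\omega>0$, let $n(\omega)$ be the number of negative eigenvalues of the form
$$Q(v)=\sum\lambda_j^2(\Delta v_j)^2-\omega\sum\nu_iv_i^2 .$$
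This is the number of eigenvalues of $H_\lambda$ above $1/(1+\omega)$. Hence, for $m=1,2$,
$$\operatorname{tr}H_\lambda^m=\int_0^1mz^{m-1}n(z^{-1}-1)\,dz .\tag{2.8}$$

Deleting one term $\lambda_j^2(\Delta v_j)^2$ cuts the indices into two blocks and changes $n$ by at most one. On a block of $M$ indices, $\sum(\Delta v_j)^2$ has eigenvalues $4\sin^2(\pi r/2M)$, $0\le r<M$. If the coefficients on the block are constants $\lambda$ and $\nu$, its count is therefore at most $1+M\sqrt{\omega\nu}/(2\lambda)$. The count is asymptotic to $M\sqrt{\omega\nu}/(\pi\lambda)$ when $\lambda\to\infty$ and $M/\lambda\to\infty$.

Cut at $j=2^r$ and $j=k-2^r$ for all $2^r\le k/2$. On a resulting block of length $M$ we have $\lambda_j\ge M^{2/3}/K$. It follows that
$$n(\omega)\le K\log k+K\sqrt\omega\,k^{1/3}.\tag{2.9}$$
With (2.8), this proves the first assertion. The same cuts show that the indices within $\beta k$ of either end contribute at most $K\log k+K\sqrt\omega(\beta k)^{1/3}$.

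Now fix $\omega$ and small $\beta,\eta>0$. Note that $h\ge\varepsilon\psi$. Cut the middle indices into a bounded number of blocks, with lengths of order $k$ that are multiples of $\ell$, so that $h$ and $\rho$ vary by a factor at most $1+\eta$ on each. Any remainder is assigned to the ends. Let $h_0,\rho_0$ be values of $h,\rho$ on one block. Applying (A) to its successive windows of length $\ell$, we obtain for large $k$
$$\Big|\sum(\nu_i-\rho_0^{-1})v_i^2\Big|\le K\eta\sum v_i^2+K\ell\sum|v_{j+1}^2-v_j^2|,$$
with all sums taken over the block. The last term is at most
$$K\ell k^{-2/3}\Big\{\sum v_i^2+k^{4/3}\sum(\Delta v_j)^2\Big\},$$
and $\ell k^{-2/3}\to0$. So on this block $Q$ lies between two forms with constant coefficients $\lambda=k^{2/3}h_0(1+O(\eta))$ and $\nu=\rho_0^{-1}(1+O(\eta))$.

A block on which $s_j$ covers an interval of length $u$ contains $k\rho_0u(1+O(\eta))$ indices. Letting $k\to\infty$, then $\eta\to0$, then $\beta\to0$, we get
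$$k^{-1/3}n(\omega)\to\frac{\sqrt\omega}{\pi}\int_0^1\frac{\sqrt\rho}{h}.$$
By (2.9) we may pass to the limit in (2.8). Finally, $\frac2\pi\int_0^1\sqrt{z(1-z)}\,dz=\frac14$. ∎

Write $j(s)=\max\{j:s_j\le s\}$.

**Lemma 2.6:** Consider any sequence of points $\theta\in\Omega$ with $B=O(k^{1/3})$. Every subsequence has a further subsequence along which $f_k$ converges uniformly to some $f\in\mathcal H$. Along that subsequence,
$$\liminf k^{-1/3}B\ge\int_0^1f'^2,\qquad\liminf k^{-1/3}V\ge\int_0^1\frac{\sqrt\rho}{4f}.\tag{2.10}$$
If $f>0$ on $[s,s']\subset(0,1)$, then also
$$k^{-1/3}\big(\theta_{j(s')}-\theta_{j(s)}\big)\to\int_s^{s'}\frac\rho f .\tag{2.11}$$

*Proof.* By (2.6) the $f_k'$ are bounded in $L^2$. This gives the subsequence and the first inequality in (2.10).

Fix $\eta>0$ and put $\lambda_j=k^{2/3}\{f(s_j)+\eta\}$. For large $k$ we have $p_j\le\lambda_j$ on $\mathcal U$, and the right side of (2.5) is $o(\|v\|_\lambda)$ uniformly in $v$. Hence $J\ge(1-o(1))H_\lambda$ on $\mathcal U$. Since $J\ge0$ everywhere, $EJ\ge(1-o(1))H_\lambda$. Lemmas 2.4(i) and 2.5 now give
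$$\liminf k^{-1/3}V\ge\int_0^1\frac{\sqrt\rho}{4(f+\eta)}.$$
Letting $\eta\downarrow0$ proves the second inequality.

For (2.11), Lemma 2.4(iv) gives $\bar d_j=(1+o(1))k^{-2/3}/f(s_j)$ uniformly for $j(s)\le j<j(s')$. The sum of these $\bar d_j$ differs from $\theta_{j(s')}-\theta_{j(s)}$ by the biases of two coordinates. Each bias is at most $\sqrt{\Lambda B}=O(k^{1/6})$ in absolute value. ∎

We can now compute the risk at regular configurations.

**Theorem 2.1:** Assume (A). Let $f\in\mathcal H$ satisfy $f\ge\varepsilon_0\psi$ for some $\varepsilon_0>0$, and let the means have gaps
$$\theta_{j+1}-\theta_j=k^{-2/3}/f(s_j).\tag{2.12}$$
Then $k^{-1/3}B\to\int_0^1f'^2$ and $k^{-1/3}V\to\int_0^1\sqrt\rho/(4f)$. In particular, $R(\theta)\sim k^{1/3}\mathcal E(f)$.

*Proof.* We first show that, for some fixed $\varepsilon>0$ and all $j$,
$$\bar p_j\ge\varepsilon a_j^{2/3}-\sqrt{2a_j}.\tag{2.13}$$
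Since $a_j^{2/3}=k^{2/3}\psi(s_j)$ and $|\psi''|\le\psi^{-2}$, we have
$$(\Gamma a^{2/3})_j\le Ka_j^{-4/3}\le Ka_j^{-2/3}.$$
For $j=1$ and $j=k-1$ this holds because $a_j$ is bounded. Also $\Gamma\sqrt a\ge0$ by concavity.

Suppose that (2.13) fails, and take $j$ where the right side exceeds the left by the most. At a maximum of a sequence, its image under $\Gamma$ is nonnegative. By (2.6), (2.4) and Jensen's inequality,
$$\varepsilon Ka_j^{-2/3}\ge(\Gamma\bar p)_j=\bar d_j-\mu_j\ge\frac1{\bar p_j+\sqrt{2a_j}}-\mu_j>\Big(\frac1\varepsilon-\frac1{\varepsilon_0}\Big)a_j^{-2/3}.$$
This is impossible for small $\varepsilon$, which proves (2.13).

Call $j$ *inner* if $a_j\ge k^{1/5}$. All but $O(k^{1/5})$ indices are inner. Put $\lambda_j=\max(\bar p_j,\frac\varepsilon2a_j^{2/3})$. For large $k$, every inner $j$ satisfies
$$\lambda_j=\bar p_j\ge\sqrt{a_j}(\log k)^2 .$$
Consider the vectors $v$ with $\Delta v_j=0$ whenever $j$ is not inner. On $\mathcal U$, Lemma 2.3 gives $\langle v,J^{-1}v\rangle=(1+o(1))\|v\|_\lambda^2$ uniformly on this subspace, whose codimension is $O(k^{1/5})$. The minimax principle for eigenvalues and the bound $J\le I$ therefore give
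$$E\operatorname{tr}J^m\le(1+o(1))\operatorname{tr}H_\lambda^m+O(k^{1/5}),\qquad m=1,2.\tag{2.14}$$
By Lemma 2.5, $E\operatorname{tr}J=O(k^{1/3})$.

We turn to the bias. Put $q_j=1/\mu_j=k^{2/3}f(s_j)$ and $q_0=q_k=0$. The inequality between arithmetic and geometric means gives
$$(\bar p_j-q_j)(\bar d_j-\mu_j)\le\Big(1-\sqrt{\bar p_j\bar d_j}\Big)^2\le\min(\gamma_j^2,|\gamma_j|).$$
By Lemma 2.4(iii) and (iv), the sum of the right side over inner $j$ is $O(k^{1/3}/\log k)$, and its sum over the other $j$ is $O(k^{3/10})$. Hence, by (2.6) and the Cauchy–Schwarz inequality,
$$B\le\sum q_j(\Gamma\bar p)_j+o(k^{1/3})\le\Big(Bk^{1/3}\int_0^1f'^2\Big)^{1/2}+o(k^{1/3}).$$
Here we used $\sum(q_i-q_{i-1})^2/\nu_i\le k^{1/3}\int f'^2$. Thus $\limsup k^{-1/3}B\le\int f'^2$.

Lemma 2.6 now applies. Any subsequential limit $\tilde f$ of $f_k$ satisfies $\tilde f\ge\varepsilon\psi$, by (2.13). Comparing (2.11) with (2.12) gives $\int_s^{s'}\rho/\tilde f=\int_s^{s'}\rho/f$ for all $0<s<s'<1$, so $\tilde f=f$. Thus $f_k\to f$ uniformly, and (2.10) supplies both lower bounds.

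Finally, $\max_j|k^{-2/3}\lambda_j-f(s_j)|\to0$. The upper bound for $V$ follows from Lemma 2.4(i), relation (2.14) and Lemma 2.5. ∎

The next theorem places no restriction on the configuration.

**Theorem 2.2:** Assume (A). The functional (2.1) has a unique minimizer $f_*$ in $\mathcal H$, and
$$\lim_{k\to\infty}k^{-1/3}\inf_{\theta\in\Omega}R(\theta)=\mathcal E(f_*).$$
The limit is attained by the configuration (2.12) with $f=f_*$. Every sequence in $\Omega$ that attains it satisfies $V/B\to2$ and
$$k^{-1/3}\big(\theta_{j(s')}-\theta_{j(s)}\big)\to\int_s^{s'}\frac{\rho}{f_*},\qquad0<s<s'<1 .$$

*Proof.* We have $\mathcal E(\psi)<\infty$. A minimizer exists by weak compactness and Fatou's lemma, and it is unique by strict convexity.

Put $\zeta=(\varepsilon\psi-f_*)^+$. Convexity of the integrand and integration by parts give
$$\mathcal E(f_*)-\mathcal E(f_*+\zeta)\ge\int_0^1\zeta\Big(2\varepsilon\psi''+\frac{\sqrt\rho}{4\varepsilon^2\psi^2}\Big).$$
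The boundary terms vanish because $0\le\zeta\le\varepsilon\psi$ and $\psi\psi'\to0$ at both ends. If $8\varepsilon^3<\min\sqrt\rho$, the bracket is positive, which forces $\zeta=0$. Thus $f_*\ge\varepsilon\psi$. Theorem 2.1 then shows that the configuration (2.12) with $f=f_*$ has risk asymptotic to $k^{1/3}\mathcal E(f_*)$.

Conversely, take any sequence with $R=O(k^{1/3})$. Along a subsequence as in Lemma 2.6,
$$\liminf k^{-1/3}R\ge\mathcal E(f)\ge\mathcal E(f_*).$$
This proves the limit.

If the sequence attains the limit, then $f=f_*$ for every such subsequence, and both bounds in (2.10) hold as limits with equality. Relation (2.11) gives the shape. Since $t\mapsto\mathcal E(tf_*)$ is least at $t=1$, we have $\int\sqrt\rho/(4f_*)=2\int f_*'^2$. Hence $V/B\to2$. ∎

**Corollary 2.1:** Assume (A) with $\rho\equiv1$, and put $L=(32\pi^2)^{1/3}$. Then
$$\inf_{\theta\in\Omega}R(\theta)\sim\tfrac34(4\pi^2k)^{1/3}\approx2.554\,k^{1/3}.$$
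For every sequence that attains this asymptotically, the empirical distribution of the numbers $k^{-1/3}(\theta_i-\theta_{\lceil k/2\rceil})$ converges weakly to the law with density
$$g(y)=\frac2L\cos^2\frac{\pi y}L,\qquad|y|\le\frac L2 .$$

*Proof.* Let $s(y)$ be the distribution function of $g$, and define $f(s(y))=g(y)$. Then
$$f'=-\frac{2\pi}L\tan\frac{\pi y}L,\qquad f''=-\frac{4\pi^2}{L^3f^2}=-\frac1{8f^2}.$$
This is the Euler equation of (2.1). Near the ends, $f$ is of order $\psi$ and $f'=O(\psi^{-1/2})$, so $f\in\mathcal H$. Every member of $\mathcal H$ is $O(\sqrt{s(1-s)})$, so the boundary terms in the first variation vanish. By convexity, $f=f_*$. Its value is
$$\mathcal E(f)=\frac{4\pi^2}{L^2}+\frac L4=\frac{3L}8=\frac34(4\pi^2)^{1/3}.$$
Finally, $\int_{1/2}^sdu/f(u)$ is the quantile function of $g$, and $j(s)/k\to s$. Theorem 2.2 therefore gives convergence of all quantiles. ∎

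*Remark:* These results are asymptotic. We have not obtained a rate of convergence, and we make no claim when the ratios of the variances are unbounded.

## 3. Applications

*Example 1:* Suppose that $k$ ordered treatments are observed with unit variance. Let $f$ be as in Theorem 2.1. Then $y(s)=\int_{1/2}^sdu/f(u)$ is the quantile function of a density $g$ on an interval $I$, with $g(y(s))=f(s)$. A change of variable shows that, for the configuration (2.12),
$$R(\theta)\sim k^{1/3}\left\{\int_I\frac{g'(y)^2}{g(y)}\,dy+\frac{|I|}4\right\}.$$
The first term is the squared bias, which arises because the uniform prior pushes the estimates apart. The second is the variance, and it amounts to one quarter for each standard deviation in the range of the means. At the optimum the range is asymptotically $(32\pi^2k)^{1/3}$ standard deviations.

*Example 2:* Suppose that treatment $i$ is replicated $n_i$ times, with the $n_i$ bounded and a common known error variance. If the $n_i$ are periodic, then (A) holds with $\rho\equiv1$. The same is true almost surely if they are independent and identically distributed, by Hoeffding's inequality with $\ell=\lceil\sqrt k\rceil$. Such irregular replication leaves the constant $\frac34(4\pi^2)^{1/3}$ unchanged.

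A trend in the precisions can change the constant. Let $\nu_i$ be proportional to $w(i/k)$, where $w$ is positive and continuous with $\int_0^1w=1$. Then (A) holds with $\rho(\int_0^tw)=1/w(t)$. Using multiples of $\psi$ as trial functions gives
$$\mathcal E(f_*)\le K\Big(\int_0^1\sqrt\rho/\psi\Big)^{2/3}$$
with an absolute constant $K$. The right side becomes arbitrarily small as $\rho$ concentrates near $1/2$, that is, when a small fraction of the treatments at the two ends carries most of the precision.

*Example 3:* Take unit variances, and let $\hat\theta$ be the restricted maximum likelihood estimator. When all the means are equal, its risk is $\sum_{i\le k}1/i$ (see [16]), while that of the Pitman estimator is $k$. At the configuration (2.12) with $f=f_*$ the comparison is reversed, as the usual cube-root calculation shows.

All gaps of this configuration are at least $k^{-2/3}/K$, and those in the middle half are at most $Kk^{-2/3}$. Fix $k/3\le i\le2k/3$, and put $m=\lfloor k^{4/9}\rfloor$ and $y=\theta_i+m^{-1/2}$. By the max–min formula for isotonic regression, $\hat\theta_i\ge y$ provided that
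$$\sum_{l=i-m}^{i+r}(X_l-y)\ge0\qquad\text{for all }0\le r\le k-i .$$
The part of this sum with $l\le i$ is normal, with variance $m+1$ and mean at least $-K\sqrt m$. The remaining part is independent of it and has mean at least
$$r^2k^{-2/3}/K-rm^{-1/2}\ge rm^{-1/2}-K\sqrt m .$$
A standard Gaussian random walk with drift $m^{-1/2}$ stays above $-\sqrt m$ with probability at least $1-e^{-2}$. Hence $P(\hat\theta_i\ge y)\ge1/K$. Summing over $i$, the risk of $\hat\theta$ is at least $k^{5/9}/K$, while the Pitman estimator has risk asymptotic to $\frac34(4\pi^2k)^{1/3}$.
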